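\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Lifetime of Vicious Walkers, Pfaffian, \\
and Recovery of the Initial Configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask whether the starting points of vicious walkers on a line can be recovered from the distribution of their first collision time. In the diffusion scaling limit they can: the survival probability on any time interval determines the number of walkers and their distinct starting points, up to translation and reflection. For a fixed number of walkers whose gaps range over a compact set of positive values, finitely many observation times suffice, and we find the exact order of stability. On the lattice we prove uniqueness whenever all initial gaps exceed a non-explicit constant depending only on the number of walkers. As a consequence, two simple spectra of Haar-rotated Hermitian matrices give the same distribution of the distance to the real symmetric matrices only if they agree up to shift and sign.
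\end{abstract}

\maketitle

In Fisher's model of vicious walkers \cite{Fis84}, independent random walkers on a line survive until two of them meet. Guttmann {\it et al.} \cite{GOV98} and Krattenthaler {\it et al.} \cite{KGV00} counted the surviving walks from equally spaced starting points by means of symmetric functions. Katori and Tanemura \cite{KT01,KT02} took the diffusion scaling limit for general starting points. They showed that the initial configuration enters through a Schur function and is eventually forgotten: the rescaled positions of the survivors approach the eigenvalues of the Gaussian orthogonal ensemble (GOE).

In this Letter we ask the inverse question. Suppose that we observe only the lifetime of the system, and see neither the positions nor the pair that collides. Does its distribution determine the initial configuration? Wyman and Xi \cite{WX} asked whether a point of a manifold can be located from its pointwise spectral data. Kratz and Langford \cite{KL} replaced these data by Brownian exit times and treated several planar domains, including wedges. Three walkers correspond to a planar wedge, but $n$ walkers correspond to a cone of dimension $n-1$. The closest algebraic result is due to Nadimpalli and Pattanayak \cite{NP}, who built on work of Rajan \cite{Raj04}. It says that an irreducible representation of $SL(n)$ is determined up to duality by its restriction to $SO(n)$. That restriction is a function of $\lfloor n/2\rfloor$ variables, whereas we are given a function of one variable.

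A {\it configuration} is a sequence $x=(x_1<\cdots<x_n)$, with gap vector $g=(g_1,\dots,g_{n-1})$, $g_i=x_{i+1}-x_i$. Let $g^*$ be $g$ in reverse order. We call $x$ and $x'$ {\it congruent} if $g'=g$ or $g'=g^*$, and we call $x$ {\it symmetric} if $g=g^*$. For $n\ge2$ and an integer configuration $s$, let $V_n(m;s)$ be the probability that independent symmetric simple random walks started from $2s_1,\dots,2s_n$ do not meet up to time $m$. Its diffusion scaling limit ${\cal N}_n(t;x)$ is the same probability for standard Brownian motions started from $x$. For fixed starting points and large times \cite{Gra99,KT01,DW10},
\begin{equation}
\begin{split}
{\cal N}_n(t;x)&\sim\kappa_n b_n(x)\,t^{-n(n-1)/4},\\
V_n(m;s)&\asymp m^{-n(n-1)/4},
\end{split}
\label{eqn:tail}
\end{equation}
where $\kappa_n>0$ and $b_n(x)=\prod_{i<j}(x_j-x_i)/(j-i)$. The amplitude does not determine $x$, and neither does the whole multiset of distances. For example, $(0,1,4,10,12,17)$ and $(0,1,8,11,13,17)$ have the same fifteen distances \cite{Blo77}. Our results are the following.

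{\it Theorem 1.} If ${\cal N}_n(t;x)=c\,{\cal N}_{n'}(t;x')$ for a constant $c$ and all $t$ in some open interval, then $n=n'$ and $x,x'$ are congruent.

{\it Theorem 2.} For each $n\ge2$ there is a constant $C_n$ with the following property. Let all gaps of $s$ be at least $C_n$, and let $s'$ be any integer configuration. If $V_n(m;s)=c\,V_{n'}(m;s')$ for a constant $c$ and infinitely many $m$, then $n=n'$ and $s,s'$ are congruent.

To describe stability, put $g_\pm=(g\pm g^*)/2$ and
$$
\delta(g,g')=|g_+-g'_+|+|g_--g'_-|\,|g_-+g'_-|.
$$
This vanishes exactly for congruent pairs.

{\it Theorem 3.} Fix $n\ge2$, a compact set ${\cal C}\subset(0,\infty)^{n-1}$, and a compact interval $J\subset(0,\infty)$ of positive length. There are $t_1,\dots,t_k\in J$ and $C<\infty$ such that
$$
\frac{\delta(g,g')}{C}\le\max_{l}|{\cal N}_n(t_l;x)-{\cal N}_n(t_l;x')|\le C\delta(g,g')
$$
whenever the gap vectors $g,g'$ of $x,x'$ lie in ${\cal C}$.

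Thus recovery is Lipschitz near an asymmetric configuration. A perturbation of size $\varepsilon$ in the direction $g_-$ at a symmetric one changes the data by exactly the order $\varepsilon^2$.

Theorem 1 can be read as a statement on random matrices. Identify $x$ and $y$ with diagonal matrices, and let $\|\cdot\|$ be the Hilbert--Schmidt norm. By the Harish-Chandra--Itzykson--Zuber formula, used in this way in \cite{KT02}, the density of surviving walkers at $y$ is a constant times
$$
t^{-n^2/2}b_n(x)b_n(y)\int_{U(n)}e^{-\|UxU^\dagger-y\|^2/2t}\,dU .
$$
As for the GOE, $b_n(y)d^ny$ is proportional to the radial part of Lebesgue measure on real symmetric matrices. The integral over $y$ is therefore Gaussian, and
$$
\frac{{\cal N}_n(t;x)}{\kappa_nb_n(x)\,t^{-n(n-1)/4}}
=\int_{U(n)}e^{-\|{\rm Im}\,UxU^\dagger\|^2/2t}\,dU,
$$
with the imaginary part taken entrywise. Hence the law of the single number $\|{\rm Im}\,UxU^\dagger\|$ distinguishes any two noncongruent simple spectra of size $n$.

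Theorem 2 can be read as a statement on Schur functions. Take $s_1\ge0$ and $\xi_i=s_{n-i+1}-(n-i)$. Then \cite{Schur}
\begin{equation}
2^{mn}V_n(m;s)=\int_{O(n)}s_\xi(M)\det(1+M)^{m+1}dM .
\label{eqn:On}
\end{equation}
When all $\xi_i-\xi_{i+1}\ge C_n$, these averages alone determine the representation of $SL(n)$ up to duality.

The proofs start from a Pfaffian. Given quantities $X_d$, $d>0$, let $P(x)$ be the Pfaffian of the skew-symmetric matrix with entries $X_{x_j-x_i}$ for $i<j$. For odd $n$ we add an index $n+1$, with entries $(i,n+1)$ equal to 1, and for $n\le1$ we put $P=1$. Then $P$ is homogeneous of degree $\lfloor n/2\rfloor$ and is unchanged under congruence. The coefficient of the entry $(i,j)$ is $(-1)^{i+j-1}P(x^{i,j})$, where $x^{i,j}$ is $x$ without $x_i$ and $x_j$. If $X_d$ is the survival probability of two walkers with gap $d$, then $P(x)$ is that of $n$ walkers. This is known both for Brownian motions \cite{DO05} and on the lattice \cite{Stem90}.

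We state the key lemma in a form that covers both models. Let $G$ be a totally ordered abelian group and $H$ a convex subgroup. The cosets of $H$, called {\it classes}, are totally ordered. An element of $G$ is {\it large} if its class is positive, and a configuration in $G$ is {\it separated} if all its gaps are large. Let $F$ be a field of characteristic zero. Attach indeterminates $Y_\gamma,Z_\gamma$ to each positive class $\gamma$, and suppose that
\begin{equation}
X_d=Y_\gamma+\phi_dZ_\gamma,\qquad d\in\gamma,\quad\phi_d\in F,
\label{eqn:form}
\end{equation}
where the $X_d$ are linearly independent over ${\bf Q}$.

{\it Lemma 1.} Let $x,x'$ be separated configurations of $n$ points. Then $P(x)\ne0$, and $P(x)=cP(x')$ with $c\in F$ implies that $x,x'$ are congruent.

The case $G={\bf Z}$, $H=0$ follows from \cite{NP}, since the substitution $X_d=\sum_{k\le n/2}(z_k^d-z_k^{-d})$ turns $P$, up to sign, into the Weyl numerator restricted to $SO(n)$. The induction used below, which removes the two outermost points, also appears there.

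Before proving the lemma we deduce Theorem 1. For Brownian motions $X_d={\rm erf}(du)$ with $u=1/(2\sqrt t)$.

{\it Lemma 2.} For distinct $d_1,\dots,d_k>0$, the functions ${\rm erf}(d_iu)$ are algebraically independent over the field ${\cal F}={\bf C}(u,e^{-d_1^2u^2},\dots,e^{-d_k^2u^2})$.

By Ostrowski's theorem \cite{Ost}, it is enough to show that $f=\sum c_i\,{\rm erf}(d_iu)\in{\cal F}$, with $c_i\in{\bf C}$, forces all $c_i=0$. Choose a ${\bf Z}$-basis $\lambda_1,\dots,\lambda_l$ of the additive group generated by the $d_i^2$. The functions $z_j=e^{-\lambda_ju^2}$ generate ${\cal F}$ over ${\bf C}(u)$. They are algebraically independent over it, because distinct monomials have distinct growth rates. Expand $f$ as an iterated Laurent series in $z_1,\dots,z_l$, on which $d/du$ acts termwise. The coefficient $h\in{\bf C}(u)$ of the monomial $e^{-d_i^2u^2}$ satisfies
$$
h'-2d_i^2uh=2c_id_i/\sqrt\pi .
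$$
A pole of $h$ would give a pole on the left, and a nonzero polynomial $h$ would give positive degree. So $h=0$ and $c_i=0$, which proves Lemma 2.

Under the hypothesis of Theorem 1, analyticity extends the identity to all $t>0$, and (\ref{eqn:tail}) gives $n=n'$. By Lemma 2, $P(x)=cP(x')$ holds with the $X_d$ as indeterminates. Lemma 1 with $G={\bf R}$, $H=0$ and $\phi_d=0$ now gives Theorem 1.

We turn to the proof of Lemma 1, by induction on $n$. The cases $n\le1$ are trivial. Let $D=x_n-x_1$. Since $x$ is separated, all its other distances lie in classes lower than that of $D$. Thus
$$
P(x)=(-1)^nX_DP(x^{1,n})+(\mbox{terms in lower classes}),
$$
and $P(x)\ne0$. If $P(x)=cP(x')$, then $D$ and $D'$ lie in the same class, and
$$
X_DP(x^{1,n})=cX_{D'}P(x'^{\,1,n}).
$$
The coefficient of the $Y$ of this class gives $P(x^{1,n})=cP(x'^{\,1,n})$, and hence $D=D'$. By induction the inner configurations are congruent, so $c=1$. This settles $n=2$.

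For $n\ge3$, reflect $x'$ if necessary, so that the gap vectors are
$$
(a,g_2,\dots,g_{n-2},b),\qquad(a',g_2,\dots,g_{n-2},b'),
$$
with $a+b=a'+b'$. We claim that $\{a,b\}=\{a',b'\}$. For $n=3$ we have $P(x)=X_a+X_b-X_D$, and the claim follows from linear independence.

For $n\ge4$ put $A=x_{n-1}-x_1=D-b$ and $B=x_n-x_2=D-a$, and let $\gamma$ be the class of $\max(A,B)$. Apart from the pairs giving $D$, $A$ and $B$, every pair has its distance in a class below $\gamma$. Consider the part of $P(x)$ of highest degree in $Y_\gamma,Z_\gamma$. If $A$ and $B$ lie in different classes, it is $X_{\max(A,B)}$ times a nonzero polynomial in lower classes. If they lie in the same class, it is $X_AX_B$ times such a polynomial. So $\gamma$ is the second highest class occurring in $P(x)$. The forms (\ref{eqn:form}) are pairwise nonproportional, so unique factorization shows that $P(x)$ determines $\max(A,B)$. This proves the claim.

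It remains to treat $(a',b')=(b,a)$, where we may assume $a<b$. If $n\le4$, then $x'$ is already the mirror image of $x$, so let $n\ge5$. After a linear change of $Y_\gamma,Z_\gamma$, we can regard $X_B$ as an indeterminate, with $X_A$ as the other one if $A\in\gamma$. Then $X_B$ occurs only in the entry $(2,n)$ for $x$, and only in the entry $(1,n-1)$ for $x'$. Comparing its coefficients gives $P(x^{2,n})=P(x'^{\,1,n-1})$. By induction the gap vectors
$$
(a+g_2,g_3,\dots,g_{n-2}),\quad(g_2,\dots,g_{n-3},g_{n-2}+a)
$$
are equal or are reverses of each other. Their first entries differ, so they are reverses. Hence $g_i=g_{n-i}$ for $2\le i\le n-2$, and $x'$ is the mirror image of $x$. Lemma 1 is proved.

Next we prove Theorem 2. By the reflection principle, two lattice walkers with $s_2-s_1=d$ survive with probability $4^{-m}\binom{2m}{m}E_d(m)$, where
$$
E_d=\sum_{k=0}^{d-1}(r_k+r_{k+1}),\qquad r_d=\prod_{j=1}^d\frac{m-j+1}{m+j}.
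$$
These are rational functions of $m$, so the direct analogue of Lemma 2 is false. We shall see that independence is restored when $d$ is infinitely large. Let $\sigma$ be the substitution $m\to m-1$, and let $\mu=1-1/(2m)$. We have
\begin{align}
E_{d+1}-E_d&=r_d+r_{d+1},& r_{d+1}&=\frac{m-d}{m+d+1}r_d,
\label{eqn:contig}\\
\sigma r_d&=\Big(1-\frac{d^2}{m^2}\Big)r_d,& \sigma E_d&=\mu\Big(E_d+\frac dm r_d\Big).
\label{eqn:shift}
\end{align}
In the last identity both sides vanish at $d=0$, and both increase by $(2m-1)(m-d)r_d/m^2$ when $d$ increases by one.

Suppose that Theorem 2 fails for some $n$. In a counterexample $n'=n$, by (\ref{eqn:tail}). So for each $\nu\in{\bf N}$ there are noncongruent $n$-point configurations $s^{(\nu)},s'^{(\nu)}$, the first with all gaps at least $\nu$, such that $P(s^{(\nu)})=c^{(\nu)}P(s'^{(\nu)})$ for $X_d=E_d$. This holds for infinitely many $m$, and hence as an identity of rational functions.

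Fix a nonprincipal ultrafilter ${\cal U}$ on ${\bf N}$. Let $K$ be the ordered field ${\bf R}^{\bf N}/{\cal U}$, let $G={\bf Z}^{\bf N}/{\cal U}\subset K$, and let $H={\bf Z}$. Our sequences define $c\in K$ and noncongruent configurations $s,s'$ in $G$, with $s$ separated. For positive $d\in G$, define $E_d,r_d\in K[[1/m]]$ by taking the ultrapower class of each coefficient of the expansions in $1/m$. Each coefficient of a sum, a product or a $\sigma$-shift involves only finitely many coefficients. Therefore (\ref{eqn:contig}), (\ref{eqn:shift}) and
\begin{equation}
P(s)=cP(s')
\label{eqn:ultra}
\end{equation}
hold in the field $K((1/m))$. Here $r_d\ne0$, since its constant term is 1. The only elements fixed by $\sigma$ are those of $K$, as the leading nonconstant term shows.

{\it Lemma 3.} If $d_1,\dots,d_k\in G$ are large and lie in distinct classes, then the $2k$ series $r_{d_i},E_{d_i}$ are algebraically independent over $K(m)$.

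We follow the usual method for sums and products in difference fields \cite{Kar81}. For $\alpha\in{\bf Z}^k$ write $r^\alpha=\prod r_{d_i}^{\alpha_i}$. Suppose that the $r^\alpha$ are linearly dependent over $K(m)$. Take a shortest relation $\sum f_\alpha r^\alpha=0$, and divide so that one term is 1. Applying $\sigma$ and subtracting gives a shorter relation, which must be trivial. So every term satisfies
$$
f_\alpha/\sigma f_\alpha=\prod_i(1-d_i^2/m^2)^{\alpha_i}.
$$
The orders of the zeros and poles in $d_i+{\bf Z}$ sum to 0 on the left and to $\alpha_i$ on the right. Hence $\alpha=0$ and the relation reads $1=0$. Thus the $r_{d_i}$ are algebraically independent.

Put $F_1=K(m)(r_{d_1},\dots,r_{d_k})$, and suppose that a nonzero $Q\in F_1[T_1,\dots,T_k]$ vanishes at $(E_{d_1},\dots,E_{d_k})$. Choose $Q$ monic with least leading monomial in the graded lexicographic order, and let $N\ge1$ be its degree. Put $\theta_i=d_ir_{d_i}/m$, and let $Q^\sigma$ be $Q$ with $\sigma$ applied to its coefficients. By (\ref{eqn:shift}), $\mu^{-N}Q^\sigma(\mu(T+\theta))$ vanishes at the same point. It has the same leading term as $Q$, so it equals $Q$. Differentiating $N-1$ times in suitable variables, we obtain $\ell=\sum c_iT_i+f$, with some $c_i\ne0$, such that
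$$
\ell^\sigma(\mu(T+\theta))=\mu\,\ell(T).
$$
It follows that $c_i\in K$ and $f-\mu^{-1}\sigma f=\sum c_i\theta_i$.

Expand $f\in F_1$ as an iterated Laurent series in the $r_{d_i}$, on which $\sigma$ acts termwise. Fix $i$ with $c_i\ne0$ and write $d=d_i$. The coefficient $h\in K(m)$ of $r_d$ satisfies
\begin{equation}
\begin{split}
&m(2m-1)h(m)-2(m^2-d^2)h(m-1)\\
&\qquad=c_id\,(2m-1).
\end{split}
\label{eqn:h}
\end{equation}
Suppose that $h$ has a pole in the algebraic closure of $K$, and let $p_-$ and $p_+$ be the first and last poles in its coset modulo ${\bf Z}$. Then (\ref{eqn:h}) at $m=p_-$ forces $p_-\in\{0,1/2\}$, and at $m=p_++1$ it forces $p_++1=\pm d$. This is impossible for large $d$. So $h$ is a nonzero polynomial, with leading term $\eta m^j$, say. The left side of (\ref{eqn:h}) has leading term $(2j-1)\eta m^{j+1}$, whence $j=0$. Now $\eta(2d^2-m)=c_id(2m-1)$ gives $4d^2=1$, which is again impossible. Lemma 3 is proved.

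In each positive class $\gamma$ choose an element $d$, and put $Y_\gamma=E_d$ and $Z_\gamma=r_d$. By Lemma 3 these are indeterminates over $F=K(m)$, and (\ref{eqn:contig}) gives the form (\ref{eqn:form}). For large $d$ and an integer $j\ge1$, the rational function $(E_{d+j}-E_d)/r_d$ has a pole at $-d-j$ and none at $-d-j'$ for $j'>j$. This gives the required linear independence over ${\bf Q}$.

We still have to show that $s'$ is separated. Set all $Z_\gamma=0$ in (\ref{eqn:ultra}) and keep the part of degree $\lfloor n/2\rfloor$ in the $Y_\gamma$. This replaces $X_d$ by $Y_\gamma$ for large $d\in\gamma$, and by 0 for $d\in{\bf Z}$, since then $E_d\in F$. The left side stays nonzero, by Lemma 1 for the group $G/H$. If some gap $s'_{i+1}-s'_i$ were in ${\bf Z}$, rows $i$ and $i+1$ of the matrix on the right would become equal, and its Pfaffian would vanish. So $s'$ is separated. Lemma 1 now makes $s$ and $s'$ congruent, and this contradiction proves Theorem 2.

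Finally we prove Theorem 3. The map $\Phi(g)={\cal N}_n(\cdot\,;x)\in C(J)$ is smooth, and $\Phi(g^*)=\Phi(g)$. It suffices to show that every sequence of quotients
\begin{equation}
\frac{\Phi(g)-\Phi(g')}{\delta(g,g')},\qquad g,g'\in{\cal C},\quad\delta(g,g')>0,
\label{eqn:quot}
\end{equation}
has a subsequence with a nonzero limit in $C(J)$. Indeed, the closure of the set of quotients is then compact and omits 0. It is covered by finitely many open sets $\{f:f(t_l)\ne0\}$, and on it $\max_l|f(t_l)|$ is bounded above and away from zero.

We may assume that $g$ and $g'$ converge. If their limits are not congruent, Theorem 1 applies. Otherwise, after reversing $g'$ if necessary, both tend to the gap vector of one configuration $x$. If $x$ is asymmetric, then $\delta\asymp|g-g'|$, and a subsequence of (\ref{eqn:quot}) tends to $\nabla\Phi(w)$ with $w\ne0$, the derivative being taken at $x$.

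If $x$ is symmetric, put $v=(g_--g'_-)/2$ and $v'=(g_-+g'_-)/2$. Since $\Phi$ is even in $g_-$,
\begin{multline*}
\Phi(g_++g_-)-\Phi(g_++g'_-)\\
=\frac12\int_{-1}^1\!\int_{-1}^1\nabla^2\Phi\big|_{g_++\alpha v+\beta v'}(v,v')\,d\alpha\,d\beta .
\end{multline*}
The numerator of (\ref{eqn:quot}) is thus $\nabla\Phi(g_+-g'_+)+2\nabla^2\Phi(v,v')+o(\delta)$. After rescaling the vectors, a subsequence tends to
\begin{equation}
\nabla\Phi(w)+\nabla^2\Phi(v,v'),\qquad|w|+|v||v'|>0,
\label{eqn:lim}
\end{equation}
where $w^*=w$, $v^*=-v$ and $v'^*=-v'$. The asymmetric case has the form (\ref{eqn:lim}) with $v=v'=0$ and $w$ unrestricted.

From now on we write these variations as displacements of the points, modulo constants. For symmetric $x$ we can take $w_{n+1-i}=-w_i$, $v_{n+1-i}=v_i$ and $v'_{n+1-i}=v'_i$. Call a real array $(\omega_{ij})_{i<j}$ {\it null} for $x$ if, for every $d$,
$$
S_d(\omega)=\sum_{x_j-x_i=d}(-1)^{i+j-1}\omega_{ij}P(x^{i,j})
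$$
vanishes as a polynomial in the $X$'s. Suppose that (\ref{eqn:lim}) is zero on $J$, and hence for all $t$. It is a polynomial in the error functions over ${\cal F}$. By Lemma 2 its part of degree $\lfloor n/2\rfloor-1$ vanishes as a polynomial:
$$
\sum_due^{-d^2u^2}\big[S_d(\omega^{(1)})-2du^2S_d(\omega^{(2)})\big]=0,
$$
where $\omega^{(1)}_{ij}=w_j-w_i$ and $\omega^{(2)}_{ij}=(v_j-v_i)(v'_j-v'_i)$. The functions $ue^{-d^2u^2}$ and $u^3e^{-d^2u^2}$ are linearly independent, so both arrays are null.

Null arrays obey a deletion rule. If the distance $x_j-x_i$ is attained by only one pair, then $\omega_{ij}=0$ and $\omega$ is null for $x^{i,j}$. The first assertion holds because $P(x^{i,j})\ne0$. The second follows by taking the coefficient of $X_{x_j-x_i}$ in each $S_d$. Deleting the outermost pair repeatedly, we get $w_i=w_{n+1-i}$ for all $i$.

Let $x$ be asymmetric. We show by induction on $n$ that $w$ is constant. Suppose first that the end gaps differ, say $g_1<g_{n-1}$. The rule applies to the pair $(2,n)$, so $w_2=w_n=w_1$, which suffices for $n\le4$. For $n\ge5$, the configurations $x^{1,n}$ and $x^{2,n}$ have the same last gap and different first gaps. One of them is therefore asymmetric, so $w$ is constant on it, and hence on $x$. Suppose next that $g_1=g_{n-1}$. Then $x^{1,n}$ is asymmetric, and we may take $w_j=0$ for $1<j<n$. By asymmetry, some $d=x_j-x_1$ with $1<j<n$ is not of the form $x_n-x_k$. For it $S_d=\pm w_1P(x^{1,j})$, so $w_1=w_n=0$.

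Let $x$ be symmetric. Then $w_i=w_{n+1-i}=-w_i$, so $w=0$. We show by induction that $v$ or $v'$ is constant, which is clear for $n\le2$. Applying the induction hypothesis to $x^{1,n}$, we may assume that $v_j=0$ for $1<j<n$. For $d=x_j-x_1$ only the pair $(1,j)$ and its mirror image contribute, and
$$
S_d(\omega^{(2)})=2(-1)^jv_1(v'_1-v'_j)P(x^{1,j}),\quad1<j<n.
$$
So $v=0$ or $v'$ is constant. In both cases we have contradicted the inequality in (\ref{eqn:lim}), and Theorem 3 is proved.

In summary, although the surviving walkers forget their initial configuration, the distribution of their lifetime determines it up to congruence. We have proved this for all configurations in the diffusion scaling limit, and on the lattice for those with gaps at least $C_n$. For fixed $n$, the latter are all but a fraction ${\cal O}(1/L)$ of the lattice configurations of diameter at most $L$. It is essential that the initial configuration is not random. For three walkers, the equal mixture of the gap vectors $(1,2)$ and $(3,4)$ and that of $(2,4)$ and $(1,6)$ both survive with probability $(X_1+X_2+X_4-X_7)/2$. Our argument gives no value for $C_n$, and we do not know whether $C_n=1$ is admissible. We also leave open the problem on a ring, where a Pfaffian formula is available \cite{DM} but there is no outermost pair to remove.

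\end{document}
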